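# Exact domination of the PCA reconstruction of a low-rank matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of a $d\times n$ signal matrix of rank at most $r$ from noise with a completely unknown covariance matrix. The noise-reduction (NR) reconstruction is known to improve on the conventional PCA asymptotically, when the dimension diverges and the signal is strongly spiked. We prove that, for Gaussian noise, the improvement is exact. If $n\ge 2r$, the NR reconstruction dominates PCA in Frobenius risk for every dimension, every signal and every noise covariance matrix. We also consider subtracting from each leading singular value a multiple $c$ of the estimated noise divided by that singular value. For $n\ge2r$, this rule dominates PCA if and only if $0<c\le 2(n-r)/(n-r+2)$. A sufficiently small $c$ works for every $r<\min\{d,n\}$, so the PCA reconstruction is always inadmissible. The risk inequalities extend to a class of non-Gaussian noise with only two finite moments.

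**MSC subject classifications:** Primary 62H25; secondary 62C15.

**Keywords and phrases:** Inadmissibility, noise-reduction methodology, PCA, singular value shrinkage, Stein's identity.

## 1. Introduction

This paper concerns the estimation of a $d\times n$ signal matrix $A$ from one observation of
$$X=\sqrt n\,A+W, \tag{1.1}$$
where the columns of $W$ have mean zero and a common unknown covariance matrix $\Sigma_W$. We are given an integer $r$ with $1\le r<\min\{d,n\}$ and $\operatorname{rank}(A)\le r$. The risk of an estimator $B$ is $R(B)=E\|B-A\|_F^2$.

Let $X/\sqrt n=\sum_a\hat\lambda_a^{1/2}\hat u_a\hat v_a^T$ be the singular value decomposition, with $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. Put
$$m=n-r,\qquad \hat\psi=\frac1m\sum_{j>r}\hat\lambda_j .$$
The reconstructions by the conventional PCA and by the NR method are
$$\widehat A_r=\sum_{i=1}^r\hat\lambda_i^{1/2}\hat u_i\hat v_i^T\quad\text{and}\quad \widetilde A_r=\sum_{i=1}^r(\hat\lambda_i-\hat\psi)^{1/2}\hat u_i\hat v_i^T .$$
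Yata and Aoshima [20] proposed $\widetilde A_r$, building on [19]. They showed that its loss is asymptotically smaller than that of $\widehat A_r$ as $d\to\infty$, under a power spiked model, separated signal eigenvalues and conditions on fourth moments. These assumptions make $\hat\psi$ an accurate estimate of $\psi=\operatorname{tr}(\Sigma_W)/n$.

The formula for $\widetilde A_r$, however, involves neither $d$ nor a tuning constant. We ask whether it is better than $\widehat A_r$ even when $d$ is small, the signal is weak, or the noise is more strongly spiked than the signal.

Optimal shrinkage of singular values was developed by Shabalin and Nobel [15], Nadakuditi [14] and Gavish and Donoho [6]. Leeb and Romanov [11] and Gavish et al. [7] treated heteroscedastic and correlated noise. Those results describe limiting losses. Verbanck et al. [18] derived a regularised PCA from an approximation and supported it by simulation.

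Exact domination results are classical for an unrestricted mean; see James and Stein [10] and Efron and Morris [5]. With unknown covariance, Berger et al. [1] and Gleser [8] treated a fixed quadratic loss by using an independent nonsingular Wishart matrix. Chételat and Wells [4] allowed a singular Wishart matrix under the invariant loss. The estimator improved in these papers is the raw observation.

For the truncated singular value decomposition in white noise of known variance, unbiased risk estimates are available from Candès et al. [3], Mukherjee et al. [13] and Hansen [9], and an improved estimator can be read off from their formulas. Matsuda and Strawderman [12] improved the risk estimate itself. We know of no earlier exact domination of $\widehat A_r$ with unknown $\Sigma_W$. The difficulty is that (1.1) supplies no independent estimate of the noise: $\hat\psi$ is contaminated by the signal and depends on the components being shrunk.

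In Section 2, we specify the noise distributions. In Section 3, we show that $\widetilde A_r$ dominates $\widehat A_r$ when $n\ge2r$. In Section 4, we show that $\widehat A_r$ is inadmissible for every rank. In Section 5, we find the exact range of a shrinkage constant and discuss the assumptions. Section 6 gives applications, and the appendices contain the proofs.

## 2. The noise model

By the *Gaussian model* we mean (1.1) with i.i.d. $N_d(0,\Sigma_W)$ columns in $W$. Its parameters are all $A$ of rank at most $r$ and all positive definite $\Sigma_W$. One estimator *dominates* another if its risk is nowhere larger and somewhere smaller.

Our risk inequalities hold under a weaker condition:

**(S)** $W$ is distributed as $\sum_{l=1}^L\eta_lz_l^T$ for some finite $L$. Here $z_1,\dots,z_L$ are i.i.d. uniform on the unit sphere of $\mathbb R^n$ and independent of the random $d$-vectors $(\eta_1,\dots,\eta_L)$, and $\sum_lE\|\eta_l\|^2<\infty$.

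**Remark 2.1.** Let $W=\Sigma_W^{1/2}Z$ have finite second moments. Then (S) holds whenever the law of $Z$ is unchanged by applying a separate orthogonal transformation to each row. This covers Gaussian noise with any $\Sigma_W$, singular or not. It also covers a spherically distributed $\operatorname{vec}(Z)$, and independent multivariate $t$ rows.

The estimators are ambiguous only if $\hat\lambda_r=\hat\lambda_{r+1}>0$. This event is negligible even when $W$ has no density.

**Proposition 2.1.** *Under (S), $P(\hat\lambda_r=\hat\lambda_{r+1}>0)=0$.*

## 3. Domination by the NR method

The following theorem answers the question of Section 1.

**Theorem 3.1.** *Assume (S) and $n\ge2r$. For every $d>r$ and every $A$ of rank at most $r$,*
$$R(\widehat A_r)-R(\widetilde A_r)\ \ge\ \frac13\,E\|\widehat A_r-\widetilde A_r\|_F^2 .$$

**Corollary 3.1.** *If $n\ge 2r$, then $R(\widetilde A_r)<R(\widehat A_r)$ at every parameter of the Gaussian model.*

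**Remark 3.1.** There is no condition on the eigenvalues of $AA^T$ or $\Sigma_W$. For $r=1$, every matrix size is covered, including $2\times2$. The rank may be overstated, but it may not be understated: if $\operatorname{rank}(A)>r$ and $W=0$, then $\widetilde A_r$ has the larger loss.

The proof uses Stein's method of integration by parts [16] twice. The first use expresses the gain from shrinkage as a divergence. The second bounds the cost of shrinkage by using only the $m$ directions of $\mathbb R^n$ in which $A$ vanishes. These unknown directions play the role of the independent Wishart matrix in Gleser [8], but they enter only the proof. We compare the two divergences separately for each noise direction in $\mathbb R^d$, which removes $\Sigma_W$ from the problem.

## 4. Inadmissibility of the conventional PCA

For a constant $c$, consider the estimator of Efron–Morris form
$$\check A_r(c)=\sum_{i=1}^r\Big(\hat\lambda_i^{1/2}-\frac{c\,\hat\psi}{\hat\lambda_i^{1/2}}\Big)\hat u_i\hat v_i^T,\qquad\text{and let}\quad \Delta=\sum_{i=1}^r\frac{\hat\psi^2}{\hat\lambda_i},$$
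with $0/0=0$. Define
$$c_*=\begin{cases}
2m/(m+2)&\text{when } r\le m;\\[2pt]
2\min\{m/(m+2),\ (m-1)/(r-1)\}&\text{when } r>m\ge2;\\[2pt]
1/2&\text{when } r>m=1 .
\end{cases}$$

**Theorem 4.1.** *Assume (S). For every $r<\min\{d,n\}$, every $A$ of rank at most $r$ and every $c\ge0$,*
$$R(\widehat A_r)-R\{\check A_r(c)\}\ \ge\ c\,(c_*-c)\,E(\Delta).$$

**Corollary 4.1.** *In the Gaussian model, $\widehat A_r$ is inadmissible for every $1\le r<\min\{d,n\}$.*

**Remark 4.1.** The quantities in these bounds can be comparable to the whole loss. Let $\lambda_{i(A)}$ be the eigenvalues of $AA^T$ and put $\kappa_i=\psi/\lambda_{i(A)}$. Suppose that the conditions of Theorem 3.2 in [20] hold and that each $\kappa_i$, $i\le r$, is bounded away from $0$ and $\infty$. That theorem gives $\|\widehat A_r-A\|_F^2/\psi=r+o_p(1)$. Theorem 3.1 and Lemma 5.1 in [20] give
$$\frac{\Delta}{\psi}=\sum_{i=1}^r\frac{\kappa_i}{1+\kappa_i}+o_p(1),\qquad
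\frac{\|\widehat A_r-\widetilde A_r\|_F^2}{\psi}=\sum_{i=1}^r\frac{\{(1+\kappa_i)^{1/2}-1\}^2}{\kappa_i}+o_p(1).$$

## 5. Choice of the constant $c$

### 5.1. The exact range of domination

For a Borel function $\phi$ on $[0,1]$, write
$$G_\phi=\sum_{i=1}^r\phi(\hat\psi/\hat\lambda_i)\,\hat\lambda_i^{1/2}\hat u_i\hat v_i^T . \tag{5.1}$$
Then $\widehat A_r-G_\phi$ equals $\check A_r(c)$ for $\phi(x)=cx$, and equals $\widetilde A_r$ for $\phi(x)=1-(1-x)^{1/2}$. Strong signals restrict the slope of $\phi$ at zero.

**Proposition 5.1.** *Let the columns $w_k$ of $W$ be i.i.d. with mean zero, finite fourth moments and $\Sigma_W\ne O$, and let their first $r$ coordinates vanish. Put $v=\operatorname{Var}(\|w_1\|^2)/\{\operatorname{tr}(\Sigma_W)\}^2$. Let $A$ have $\mu I_r$ as its upper left block and zeros elsewhere. Suppose that $|\phi(x)|\le Cx$ and $\phi(x)/x\to c$ as $x\to0$. Then, as $\mu\to\infty$,*
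$$\mu^2\{R(\widehat A_r)-R(\widehat A_r-G_\phi)\}\to r\psi^2c\,\{2-c(1+v/m)\},\qquad
\mu^2E\|G_\phi\|_F^2\to r\psi^2c^2(1+v/m).$$

Gaussian noise with a covariance matrix of rank one has $v=2$. This matches the constant in Theorem 4.1.

**Theorem 5.1.** *Let $n\ge2r$. In the Gaussian model, $\check A_r(c)$ dominates $\widehat A_r$ if and only if*
$$0<c\le\frac{2(n-r)}{n-r+2}.$$

The factor $m/(m+2)$ is the one that appears in James and Stein [10] for an independent variance estimate with $m$ degrees of freedom. Here it survives the contamination and the dependence of $\hat\psi$.

### 5.2. On the assumptions

The NR method has slope $c=1/2$. With $v=2$, the ratio of the two limits in Proposition 5.1 is $(3m-2)/(m+2)$. This equals $1/3$ when $n=2$ and $r=1$, so no larger universal constant is possible in Theorem 3.1.

If $v>3m$, Proposition 5.1 shows that $\widetilde A_r$ has a larger risk than $\widehat A_r$ for strong signals. Hence Theorem 3.1 cannot be extended to all noise with i.i.d. columns and finite fourth moments. The numerator of $v$ is the quantity controlled by condition (C-i) in [20].

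We do not know whether $n\ge2r$ can be removed from Theorems 3.1 and 5.1. Our results also take $r$ as given and do not cover a rank chosen from the data.

## 6. Examples

### 6.1. Probabilistic and regularised PCA

The estimator $\check A_r(1)$ is the reconstruction by the probabilistic PCA of Tipping and Bishop [17], applied to the rows of $X$ with mean zero; see Section 2.2.1 of [18]. For $n\ge2r$, Theorem 5.1 shows that it dominates $\widehat A_r$ exactly when $n\ge r+2$.

Centering $N$ Gaussian observations gives (1.1) with $n=N-1$, after an orthogonal change of coordinates. By equations (6) and (8) of [18], regularised PCA is then $\check A_r(c)$ with
$$c=\frac{Nd}{(d-r)\min\{N-1,d\}}.$$
The simulations in [18] use white noise and $r=2,4$. For their sizes $(N,d)=(20,100)$ and $(50,50)$, we have $c<1.11<c_*$, so the improvement holds for every signal of rank at most $r$ and every covariance matrix. For $(N,d)=(100,20)$, we have $c>5$, so it fails for some signal and covariance matrix.

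### 6.2. Reduced-rank regression

Suppose that we observe $BF+W'$, where $F$ is a known design matrix of rank $n$, $\operatorname{rank}(B)\le r$, and $W'$ has i.i.d. $N_d(0,\Sigma_W)$ columns. Multiplying on the right by an orthonormal basis of the row space of $F$ gives (1.1). The rank-$r$ least squares fit corresponds to $\widehat A_r$. It is therefore inadmissible under the loss $\|(\widehat B-B)F\|_F^2$ whenever $1\le r<\min\{d,n\}$, even if the unrestricted regression leaves no residual degrees of freedom.

## Appendix A

This appendix contains the lemmas and their proofs.

We write $Y=X/\sqrt n$, regard all statistics as functions of $Y\in\mathbb R^{d\times n}$, and drop the hats. Thus $Y=\sum_as_au_av_a^T$, where $u_1,\dots,u_d$ and $v_1,\dots,v_n$ are orthonormal bases. Set $u_a=0$ for $a>d$, $v_a=0$ for $a>n$, and $s_a=0$ for $a>\min\{d,n\}$. Put
$$\ell_a=s_a^2,\qquad t=\hat\psi,\qquad\theta=\ell_{r+1}.$$
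Then $t\le\theta\le mt$. **The indices $i,k$ range over $1,\dots,r$, and $j$ ranges over $r+1,\dots,\max\{d,n\}$.** Let
$$x_i=t/\ell_i,\qquad \alpha_i=(1-x_i)^{1/2},\qquad h_i=\frac{1-\alpha_i}{1+\alpha_i}.$$

Let $\Omega$ be the set of matrices whose $\min\{d,n\}$ singular values are distinct and, if $d\neq n$, nonzero. Its complement is closed and has Hausdorff dimension at most $dn-2$. For repeated singular values, this is shown in the proof of Theorem 1 of Hansen [9]. The rank-deficient matrices have codimension $|d-n|+1$. On $\Omega$, the eigenvalues $\ell_1,\dots,\ell_{r+1}$ of $YY^T$ are simple and $\alpha_i>0$.

A Borel map $J:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ is called *regular* if it satisfies $\|J(Y)\|_F\le C\|Y\|_F$, is smooth on $\Omega$, and is continuous at every $Y$ with $\ell_r>\ell_{r+1}$ or $\ell_{r+1}=0$. For $\xi\in\mathbb R^d$ and $Y\in\Omega$, define
$$D_\xi J(Y)=\operatorname{div}_z\{J(Y+\xi z^T)^T\xi\}\big|_{z=0}.$$
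For a scalar function $f$, we write $\nabla f$ for the gradient of $z\mapsto f(Y+\xi z^T)$ at $z=0$. We use
$$\xi_a=u_a^T\xi,\qquad \zeta_i=\xi_i/s_i,\qquad p=\sum_i\zeta_iv_i,\qquad y=\sum_j\xi_js_jv_j .$$
First-order perturbation gives
$$\nabla\ell_a=2\xi_as_av_a\quad(a\le r+1),\qquad \nabla t=2y/m. \tag{A.1}$$
All divergences below are computed at points of $\Omega$ with $t>0$. These points are dense in $\Omega$, so the comparisons in Lemmas A.6 and A.7 extend to $\Omega$ by continuity. Inner products of matrices are Frobenius inner products.

The first lemma combines the divergence theorem on spheres, as used by Brandwein and Strawderman [2], with the removal of a small singular set, as in [9].

**Lemma A.1.** *Let $J$ be regular, with $D_\xi J\ge0$ on $\Omega$ for every $\xi$. Under (S), $E\langle J(Y),Y-A\rangle\ge0$.*

*Proof.* The function $D_\xi J$ is the divergence of the vector field $\xi\xi^TJ$ on $\mathbb R^{d\times n}$. We first show that this divergence is nonnegative as a distribution on the whole space.

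Let $f\ge0$ be smooth with compact support, and let $0<\delta<1$. Cover $\operatorname{supp}(f)\setminus\Omega$ by finitely many open balls whose radii satisfy $\sum\rho_l^{dn-1}<\delta$. A product of cutoffs for these balls gives a smooth $\chi$ with $0\le\chi\le1$ which vanishes on the balls and satisfies $\int(1-\chi)+\int\|\operatorname{grad}\chi\|\le C\delta$. Integration by parts in $\Omega$ gives
$$-\int\langle\xi\xi^TJ,\operatorname{grad}(\chi f)\rangle=\int\chi f\,D_\xi J\ge0 .$$
Since $J$ is locally bounded, letting $\delta\to0$ proves the assertion.

Let $J_\varepsilon$ be the convolution of $J$ with a smooth probability density supported in the ball of radius $\varepsilon\le1$. Then $D_\xi J_\varepsilon\ge0$ everywhere. Condition on all the variables in (S) except $z_l$, and write $Y=Y_0+\xi z_l^T$ with $\xi=\eta_l/\sqrt n$. The conditional mean of $\langle J_\varepsilon(Y),\xi z_l^T\rangle$ is a positive multiple of the flux of $z\mapsto J_\varepsilon(Y_0+\xi z^T)^T\xi$ through the unit sphere. By the divergence theorem, it is nonnegative.

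Summing over $l$ gives $E\langle J_\varepsilon(Y),Y-A\rangle\ge0$. Proposition 2.1, whose proof uses none of these lemmas, shows that $J_\varepsilon(Y)\to J(Y)$ almost surely. As $\|J_\varepsilon(Y)\|_F\le C(\|Y\|_F+1)$, dominated convergence applies. □

**Lemma A.2.** *Let $Q$ be a fixed orthogonal projection of $\mathbb R^n$. Let $J=NYQ$ with $N=\sum_a\nu_au_au_a^T$, where the $\nu_a$ are smooth on $\Omega$ and coincide for all $a>r$. Then*
$$D_\xi J=\operatorname{tr}(Q)\sum_a\nu_a\xi_a^2+\sum_{i}\sum_{b>i}\frac{\nu_i-\nu_b}{\ell_i-\ell_b}\,\|Q(\xi_is_bv_b+\xi_bs_iv_i)\|^2+\sum_a\xi_as_a\langle Qv_a,\nabla\nu_a\rangle .$$

*Proof.* A dot denotes the derivative in the direction $\xi z^T$. The $(a,b)$ entry of the derivative of $YY^T$, in the basis $(u_a)$, is $\langle\xi_as_bv_b+\xi_bs_av_a,z\rangle$. Differentiating the simple eigenprojections $u_iu_i^T$ gives
$$u_i^T\dot Nu_b=\frac{\nu_i-\nu_b}{\ell_i-\ell_b}\langle\xi_is_bv_b+\xi_bs_iv_i,z\rangle\quad(b\ne i),\qquad u_a^T\dot Nu_a=\langle\nabla\nu_a,z\rangle\quad(a\le d).$$
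The off-diagonal entries with both indices greater than $r$ vanish. Now $D_\xi J$ is the trace of the quadratic form
$$z\mapsto\xi^T\dot Jz=(\xi^TN\xi)\,z^TQz+\sum_{a,b}\xi_a(u_a^T\dot Nu_b)\,s_b\langle Qv_b,z\rangle .$$
Taking the trace and combining the terms $(a,b)$ and $(b,a)$ gives the formula. □

Let $G_1$ and $G_2$ be the maps (5.1) for $\phi(x)=x$ and $\phi(x)=1-(1-x)^{1/2}$, respectively. With $h_0=\sum_ix_i$,
$$\|G_1\|_F^2=th_0=\Delta,\qquad \|G_2\|_F^2=t\sum_kh_k. \tag{A.2}$$
Both maps are regular. Indeed, the leading spectral subspace is continuous where $\ell_r>\ell_{r+1}$, and both quantities in (A.2) are at most $rt$.

**Lemma A.3.** *Put $\sigma_i=m-1-\sum_{k\ne i}h_k$. Then*
$$D_\xi G_1\ge h_0\sum_j\xi_j^2+t\sum_i\Big(m-1+\frac\theta{\ell_i}\Big)\zeta_i^2, \tag{A.3}$$
$$2D_\xi G_2\ge2\sum_{k,j}\frac{(1-\alpha_k)\ell_k}{\ell_k-\ell_j}\,\xi_j^2+t\sum_i\frac{2mh_i+(1-h_i)\sigma_i}{\alpha_i^2}\,\zeta_i^2. \tag{A.4}$$

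*Proof.* Apply Lemma A.2 with $Q=I_n$, $\nu_i=\phi_i=\phi(x_i)$ and $\nu_j=0$. Since $\nabla t$ is orthogonal to $v_i$,
$$D_\xi G_\phi=\sum_{k,j}\frac{\phi_k\ell_k}{\ell_k-\ell_j}\xi_j^2+\sum_i\ell_i\zeta_i^2\Big\{n\phi_i-2x_i\phi'(x_i)+\sum_{k\ne i}\ell_k\frac{\phi_i-\phi_k}{\ell_i-\ell_k}+\phi_i\sum_j\frac{\ell_j}{\ell_i-\ell_j}\Big\}.$$
For $G_1$, the expression in braces is $x_i\{m-1+\sum_j\ell_j/(\ell_i-\ell_j)\}$. This gives (A.3).

For $G_2$, we have $x_i=\phi_i(1+\alpha_i)$, and therefore
$$2x_i\phi'(x_i)=\phi_i\Big(1+\frac1{\alpha_i}\Big),\qquad \ell_k\frac{\phi_i-\phi_k}{\ell_i-\ell_k}=-\phi_i\Big(1+\frac{1-\alpha_k}{\alpha_i+\alpha_k}\Big).$$
The expression in braces becomes
$$\phi_i\Big\{\sum_{j\le n}\frac{\ell_i}{\ell_i-\ell_j}-\frac1{\alpha_i}-\sum_{k\ne i}\frac{1-\alpha_k}{\alpha_i+\alpha_k}\Big\}\ \ge\ \frac{\phi_i}{\alpha_i^2}\{m-\alpha_i(m-\sigma_i)\}.$$
Here we used Jensen's inequality for the first sum and $\alpha_i+\alpha_k\ge\alpha_i(1+\alpha_k)$ for the second. Multiplying by $2\ell_i$ and using $\ell_i\phi_i=t/(1+\alpha_i)$ gives (A.4). □

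From now on, $Q$ is a fixed orthogonal projection of rank $m$ with $AQ=O$. It exists because $\operatorname{rank}(A)\le r$. Write $Q_{ab}=v_a^TQv_b$ and $q_a=Q_{aa}$, so that $0\le q_a\le1$ and $\sum_aq_a=m$.

For $h\in\{h_0,h_1,\dots,h_r\}$, define the comparison field
$$H_h=\frac hm\Big(\sum_i\frac\theta{\ell_i}u_iu_i^T+\sum_ju_ju_j^T\Big)YQ,$$
with $H_h=O$ when $t=0$. It is regular for the same reasons as $G_1$, since $\|H_h\|_F^2\le r^2n\theta$. Put
$$e_i=\frac{\partial\log h}{\partial\log x_i},\qquad e=\sum_ie_i,\qquad g=\frac e{mt}\,y-\sum_ie_i\zeta_iv_i,\qquad \omega_{ij}=\frac{\ell_i-\theta}{\ell_i-\ell_j}.$$
Note that $0\le\omega_{ij}\le1$ and $\omega_{i,r+1}=1$. For $h=h_0$ we have $e_i=x_i/h_0$ and $e=1$. For $h=h_k$ we have $e_i=\delta_{ik}/\alpha_k$, where $\delta_{ik}$ is the Kronecker delta.

**Lemma A.4.** *For every $Y$, $\langle H_h,Y-A\rangle\ge th$. Moreover,*
$$\begin{aligned}\frac mhD_\xi H_h={}&\sum_j\Big(m-\sum_i\omega_{ij}q_i\Big)\xi_j^2+\sum_i\zeta_i^2\sum_j(\theta-\omega_{ij}\ell_j)q_j\\&-2\sum_i\sum_{j>r+1}\omega_{ij}\zeta_i\xi_js_jQ_{ij}-\theta\|Qp\|^2+2\langle Q(\theta p+y),g\rangle .\end{aligned} \tag{A.5}$$

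*Proof.* Since $AQ=O$, we have $\langle H_h,A\rangle=0$. Also,
$$\langle H_h,Y\rangle=\frac hm\sum_{a\le n}\min\{\ell_a,\theta\}\,q_a .$$
The weights $q_a$ lie in $[0,1]$ and add up to $m$. Hence the sum is at least the sum of the $m$ smallest values of $\min\{\ell_a,\theta\}$, which is $mt$.

For (A.5), apply Lemma A.2 with $\nu_i=\theta/\ell_i$ and $\nu_j=1$, and use (A.1). The contributions are as follows.

- The first sum gives $m\theta\|p\|^2+m\sum_j\xi_j^2$.
- The pairs $i<k$ give $-\theta\sum_{i<k}\|Q(\zeta_iv_k+\zeta_kv_i)\|^2$.
- The pairs $(i,j)$ give $-\sum_{i,j}\omega_{ij}(\zeta_i^2\ell_jq_j+\xi_j^2q_i+2\zeta_i\xi_js_jQ_{ij})$.
- The last sum gives $-2\theta\sum_i\zeta_i^2q_i+2\xi_{r+1}s_{r+1}\sum_i\zeta_iQ_{i,r+1}$.

The cross terms with $j=r+1$ cancel. Furthermore,
$$\sum_{i<k}\|Q(\zeta_iv_k+\zeta_kv_i)\|^2+2\sum_i\zeta_i^2q_i=\|p\|^2\sum_iq_i+\|Qp\|^2,$$
and $m-\sum_iq_i=\sum_jq_j$. This accounts for every term of (A.5) except the last. That term comes from differentiating the factor $h$, because $\nabla\log h=2g$. □

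Since $Q$ is a projection, $\sum_iQ_{ij}^2\le q_j(1-q_j)$. For real numbers $\gamma_{ij}$ and $\beta_j>0$, the Cauchy–Schwarz inequality therefore gives
$$2\xi_js_j\sum_i\gamma_{ij}\zeta_iQ_{ij}\ \le\ \beta_j\xi_j^2+\frac{\ell_jq_j(1-q_j)}{\beta_j}\sum_i\gamma_{ij}^2\zeta_i^2 . \tag{A.6}$$

**Lemma A.5.** *Let $m=1$. Then*
$$h^{-1}D_\xi H_h\le\sum_{j>r+1}\xi_j^2+(1+e)^2\xi_{r+1}^2+t\sum_ie_i^2\zeta_i^2 . \tag{A.7}$$
*If also $r=1$, then*
$$h^{-1}D_\xi H_h\le\sum_{j>2}\xi_j^2+(1+2e)\xi_2^2 . \tag{A.8}$$

*Proof.* Here $\theta=t$, $s_j=q_j=0$ for $j>r+1$, and $(1-\sum_iq_i)\xi_{r+1}^2=\|Qy\|^2/t$. By (A.5), $h^{-1}D_\xi H_h\le\sum_{j>r+1}\xi_j^2+T$, where
$$T=\|Qy\|^2/t-t\|Qp\|^2+2\langle Q(tp+y),g\rangle .$$
With $f=Q(tp+y)$, we have
$$T=2\langle f,y/t+g\rangle-\|f\|^2/t\le t\|y/t+g\|^2,$$
which gives (A.7). If $r=1$, then $g=e(y/t-p)$. In that case $T=(1+2e)(\|Qy\|^2/t-t\|Qp\|^2)$, which gives (A.8). □

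**Lemma A.6.** *For every $\xi$, $\ c_*D_\xi H_{h_0}\le2D_\xi G_1$.*

*Proof.* Put $K=2/c_*$. If $m=r=1$, then $K=3$, and the claim follows from (A.3) and (A.8). If $m=1<r$, then $K=4$, and it follows from (A.3) and (A.7), because $h_0e_i^2\le x_i=\theta/\ell_i$.

Now let $m\ge2$, so that $K\ge(m+2)/m$ and $K(m-1)\ge r-1$. Put $\rho=\theta/(mt)\le1$ and $p'=\sum_ie_i\zeta_iv_i$. We have $-\|Qp\|^2-2\langle Qp,p'\rangle\le\|p'\|^2$. Hence the second line of (A.5) is at most
$$\theta\sum_ie_i^2\zeta_i^2+\frac2{mt}\sum_j\ell_j\xi_j^2+2\sum_{i,j}\gamma_{ij}\zeta_i\xi_js_jQ_{ij},$$
where $\gamma_{i,r+1}=\rho-e_i$, and $\gamma_{ij}=\rho-e_i-\omega_{ij}$ for $j>r+1$. Note that $|\rho-e_i|\le1$. We add the first line of (A.5) and treat each $j$ separately.

*Case $j=r+1$.* Use (A.6) with $\beta_j=1-q_j$; if $q_j=1$, the cross term is already zero. Since $\sum_iq_i=\sum_{j\le n}(1-q_j)\ge1-q_{r+1}$, the coefficient of $\xi_j^2$ is at most $m+2$. The contribution to the coefficient of $\zeta_i^2$ is at most $\theta$.

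*Case $r+1<j\le n$.* Use $\beta_j=1$. As $2\ell_j\le mt$, the coefficient of $\xi_j^2$ is at most $m+2$. For $q,\omega\in[0,1]$, the Cauchy–Schwarz inequality gives $q(1-q)(1+\omega)^2\le1-q+\omega^2q\le 1-q+\omega q$. The contribution to the coefficient of $\zeta_i^2$ is therefore at most
$$(\theta-\omega_{ij}\ell_j)q_j+\ell_jq_j(1-q_j)(1+\omega_{ij})^2\le\theta q_j+\ell_j(1-q_j)\le\theta .$$

*Case $j>n$.* Here $s_j=q_j=0$, and the only term is at most $m\xi_j^2$.

Combining the cases gives
$$D_\xi H_{h_0}\le\frac{m+2}mh_0\sum_j\xi_j^2+\sum_ih_0\theta\Big(1+\frac{e_i^2}m\Big)\zeta_i^2 .$$
Finally, $h_0\theta=t\sum_k\theta/\ell_k\le t(r-1+\theta/\ell_i)$ and $h_0\theta e_i^2\le t\theta/\ell_i$. The coefficient of $\zeta_i^2$ is thus at most $Kt(m-1+\theta/\ell_i)$. Comparison with (A.3) completes the proof. □

**Lemma A.7.** *If $r\le m$, then for every $\xi$, $\ \frac43\sum_kD_\xi H_{h_k}\le2D_\xi G_2$.*

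*Proof.* First let $m=r=1$, and compare (A.8), where $e=1/\alpha_1$, with (A.4). For $\xi_2^2$ we need $\frac43h_1(1+2/\alpha_1)\le2(1-\alpha_1)/\alpha_1^2$. This is equivalent to $2\alpha_1^2+\alpha_1\le3$, which holds. For $j>2$ we need $\frac43h_1\le2(1-\alpha_1)$, which also holds. The coefficient of $\zeta_1^2$ in (A.4) is nonnegative.

Now let $m\ge2$. Fix $k$, take $h=h_k$ in (A.5), and write $\alpha=\alpha_k$ and $\pi_j=\ell_k/(\ell_k-\ell_j)\ge1$. The $m$ numbers $\ell_{r+1},\dots,\ell_n$ have mean $t$, so Jensen's inequality gives
$$\sum_j\frac{\ell_j}{\pi_j}=\sum_{j\le n}\ell_j\Big(1-\frac{\ell_j}{\ell_k}\Big)\le mt\alpha^2, \tag{A.9}$$
$$\sum_j(\theta-\omega_{ij}\ell_j)q_j\le\sum_{j\le n}\frac{\ell_i(\theta-\ell_j)}{\ell_i-\ell_j}\le\frac{m(\theta-t)}{\alpha_i^2}. \tag{A.10}$$

Here $g=\alpha^{-1}\{y/(mt)-\zeta_kv_k\}$. The last two terms of (A.5) are together at most $\theta\|g\|^2+2\langle Qy,g\rangle$. We have $\theta\le mt$, and (A.9) gives $\ell_j/(mt\alpha^2)\le\pi_j$. Hence the second line of (A.5) is at most
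$$(1+2\alpha)\sum_j\pi_j\xi_j^2+\frac{mt}{\alpha^2}\zeta_k^2+2\sum_{i,j}\gamma_{ij}\zeta_i\xi_js_jQ_{ij},$$
where $\gamma_{ij}=-\omega_{ij}1_{\{j>r+1\}}-\delta_{ik}/\alpha$.

Apply (A.6) with $\beta_j=\alpha\pi_j$. Since $m\ge2$, the total coefficient of $\xi_j^2$ is at most
$$m+(1+3\alpha)\pi_j\le\tfrac32m(1+\alpha)\pi_j .$$
By (A.9) and $q_j(1-q_j)\le1/4$, the use of (A.6) adds at most $mt\alpha(1+\delta_{ik}/\alpha)^2/4$ to the coefficient of $\zeta_i^2$.

We now use (A.10), multiply by $h_k/m$ and sum over $k$. This gives
$$\sum_kD_\xi H_{h_k}\le\frac32\sum_{k,j}\frac{(1-\alpha_k)\ell_k}{\ell_k-\ell_j}\xi_j^2+t\sum_i\frac{C_i}{\alpha_i^2}\zeta_i^2, \tag{A.11}$$
where
$$C_i=\sum_{k\ne i}h_k\Big(\frac{\theta-t}t+\frac{\alpha_i^2\alpha_k}4\Big)+h_i\Big\{\frac\theta t+\frac{\alpha_i(1+\alpha_i)^2}4\Big\}.$$
From $\theta\le\ell_k$ and $1-h_k=2\alpha_k/(1+\alpha_k)$, we obtain
$$h_k\frac{\theta-t}t\le\frac{\alpha_k^2}{(1+\alpha_k)^2}\le\frac{1-h_k}4,\qquad \frac{h_k\alpha_k}4\le\frac{1-h_k}8 .$$
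The assumption $r\le m$ gives $0\le\sum_{k\ne i}(1-h_k)\le\sigma_i\le m-1$. Hence $C_i\le\frac38\sigma_i+h_i(m+\alpha_i)$, and
$$2mh_i+(1-h_i)\sigma_i-\tfrac43C_i\ \ge\ \big(\tfrac12-h_i\big)\sigma_i+\tfrac23h_i(m-2\alpha_i).$$
If $h_i\le1/2$, both terms on the right are nonnegative. If $h_i>1/2$, then $\alpha_i<1/3$ and $1/2-h_i\ge-h_i/2$. In that case the right side is at least
$$h_i\Big\{-\frac{m-1}2+\frac23\Big(m-\frac23\Big)\Big\}=h_i\Big(\frac m6+\frac1{18}\Big)>0 .$$
The lemma follows from (A.4) and (A.11). □

## Appendix B

This appendix proves the results of Sections 2 to 5. The matrix $G_\phi$ is orthogonal to $Y-\widehat A_r$, so
$$\|\widehat A_r-A\|_F^2-\|\widehat A_r-G_\phi-A\|_F^2=2\langle G_\phi,Y-A\rangle-\|G_\phi\|_F^2 . \tag{B.1}$$

*Proof of Proposition 2.1.* Condition on $\eta_1,\dots,\eta_L$. Let $\Gamma$ be their span, $d_0=\dim\Gamma$, and $\Pi$ the orthogonal projection onto $\Gamma$. If $d_0=0$, then $Y=A$ and $\ell_{r+1}=0$. So assume $d_0\ge1$. We have
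$$Y^TY=S_0+Y^T\Pi Y,\qquad S_0=A^T(I_d-\Pi)A,$$
where $S_0$ is fixed and has rank at most $r$.

Let $F$ be the eigenspace of a positive eigenvalue of $S_0$. Since $\dim F<n$, the projections of the $z_l$ onto $F$ have a joint density. Hence the linear map $\Pi Y:F\to\Gamma$ has a density, and it has full rank almost surely.

Suppose that the proposition fails. Consider the event that $\ell_r=\ell_{r+1}>0$ and that all these maps have full rank. It is a semialgebraic subset of the product of spheres and has positive measure, so it contains a nonempty open set. In that open set, choose a point at which the multiplicity $\nu\ge2$ of $\ell_r$ is smallest. The corresponding $\nu$ eigenvalues remain equal near this point. Let the columns of $U$ and $V$ be their left and right singular vectors.

Choose a unit vector $\dot z$ in the range of $V$ and orthogonal to $z_l$, and move $z_l$ in that direction. The first-order changes of the $\nu$ eigenvalues are proportional to the eigenvalues of $y_1y_2^T+y_2y_1^T$, where $y_1=U^T\eta_l$ and $y_2=V^T\dot z\ne0$. This matrix must therefore be a multiple of the identity. Its quadratic form vanishes on $y_2^\perp\neq\{0\}$, so the matrix is zero and $y_1=0$.

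This holds for every $l$. Thus $\Pi U=O$, $\Pi YV=O$ and $S_0V=\ell_rV$. Let $F$ be the eigenspace of $S_0$ for $\ell_r$. The kernel of $\Pi Y$ on $F$ contains the range of $V$, so full rank gives $\nu\le\dim F-d_0$.

The matrix $Y^T\Pi Y$ has rank at most $d_0$. By interlacing, at most $d_0+r-\dim F$ eigenvalues of $Y^TY$ exceed $\ell_r$. Hence at most $r$ eigenvalues are greater than or equal to $\ell_r$. This contradicts $\ell_{r+1}=\ell_r$. □

*Proofs of Theorem 3.1 and Corollary 3.1.* By Lemma A.7, we may apply Lemma A.1 to $J=2G_2-\frac43\sum_kH_{h_k}$. Together with Lemma A.4 and (A.2), this gives
$$2E\langle G_2,Y-A\rangle\ge\frac43\sum_kE\langle H_{h_k},Y-A\rangle\ge\frac43E\Big(t\sum_kh_k\Big)=\frac43E\|G_2\|_F^2 .$$
The theorem follows from (B.1). In the Gaussian model, $t>0$ almost surely, so $E\|G_2\|_F^2>0$. This proves the corollary. □

*Proofs of Theorem 4.1 and Corollary 4.1.* Apply Lemma A.1 to $J=2G_1-c_*H_{h_0}$, which is permitted by Lemma A.6. Lemma A.4 and (A.2) then give $2E\langle G_1,Y-A\rangle\ge c_*E(\Delta)$. The theorem follows from (B.1) with $G_\phi=cG_1$. For the corollary, take $c=c_*/2$ and note that $E(\Delta)>0$ in the Gaussian model. □

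*Proof of Proposition 5.1.* Put $W_0=W/\sqrt n$, and let $P$ be the projection onto the first $r$ coordinates of $\mathbb R^n$. Since $A^TW_0=O$, we have $Y^TY=\mu^2P+W_0^TW_0$. For fixed $W$, it follows that $\ell_i\ge\mu^2$, $\ell_i/\mu^2\to1$ and $\widehat P=\sum_iv_iv_i^T\to P$.

The variational formula for the sum of the $m$ smallest eigenvalues gives
$$\|W_0(I_n-\widehat P)\|_F^2\le mt\le\|W_0(I_n-P)\|_F^2 .$$
Thus $t\to t_0=\|W_0(I_n-P)\|_F^2/m$. Using $A^TW_0=O$ again, we obtain
$$\mu^2\langle G_\phi,W_0\rangle=\mu^2\sum_i\phi(x_i)\|W_0v_i\|^2\to c\,t_0\|W_0P\|_F^2,\qquad \mu^2\|G_\phi\|_F^2\to rc^2t_0^2 .$$
Both left sides are bounded in absolute value by a constant times $\|W_0\|_F^4$, so their expectations converge.

The variables $t_0$ and $\|W_0P\|_F^2$ are independent, with means $\psi$ and $r\psi$. Also, $E(t_0^2)=\psi^2(1+v/m)$. Substitution in (B.1) gives both limits. □

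*Proof of Theorem 5.1.* Let $0<c\le2m/(m+2)$. By Theorem 4.1, the risk of $\check A_r(c)$ is nowhere larger than that of $\widehat A_r$. At $A=O$, its loss is $\sum_i\ell_i(1-cx_i)^2$. This is almost surely smaller than $\sum_i\ell_i$, because $0<cx_i<2$. Hence $\check A_r(c)$ dominates $\widehat A_r$.

For $c=0$, the two estimators coincide. For $c<0$ or $c>2m/(m+2)$, apply Proposition 5.1 to Gaussian noise whose covariance matrix $\Sigma_0$ has rank one. Since $v=2$, there is an $A$ of rank $r$ at which $\check A_r(c)$ has the strictly larger risk.

By Proposition 2.1, both estimators are continuous at almost every realization of $Y$ under this law. Their norms are bounded by a constant times $\|Y\|_F$. Add independent white Gaussian noise of variance $\varepsilon$ to $W$ and use dominated convergence. The strict inequality persists for the positive definite matrix $\Sigma_W=\Sigma_0+\varepsilon I_d$ when $\varepsilon>0$ is small. □
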